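# Exact Limits on the Aggregation of Separately Decoded Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sensors observe one source through independent noise and share a fixed capacity. Their messages are decoded separately and the results are added. Assuming independent compression errors, Murayama and Davis found a noise threshold beyond which the number of sensors should diverge. We remove this assumption and allow jointly designed codes of any block length. For symmetric binary and for Gaussian observations, at every noise level, we determine the optimal signal-to-noise ratio per unit capacity in the large capacity limit. For a majority vote among reproductions that are ±1 with mean zero, we determine the optimal bit error exponent at every rate if the flip probability satisfies $p\ge(1-1/\sqrt6)/2$, and at all sufficiently small rates if $p>(1-1/\sqrt3)/2$. At low noise the independent-error prediction fails: jointly designed one-bit sensors reach an exponent of order $p^{-1/2}$ instead of $\ln(1/p)$.

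PACS numbers: 89.70.-a, 64.60.-i, 02.50.Cw

---

This letter asks whether the noise threshold of large-scale aggregation is a fundamental limit or a feature of one family of codes. Sensor networks and distributed learning systems often decompress each message on its own and then average or vote. With the total capacity fixed, the designer must choose between a few detailed reports and many coarse ones.

Murayama and Davis [1] analyzed this choice for a binary source. In a Gaussian approximation, they found that the best rate per sensor vanishes above a noise level of about 0.295. Their later large deviation analysis [2] put the threshold for the bit error at 0.211. Both works take the compression errors of different sensors to be independent. However, codes designed together can have errors that cancel, and this is known to help in distributed mean estimation [3, 4]. The converse theorems for the CEO problem [5, 6] cannot rule out such gains. They also cover joint decoding, which improves on the large-scale performance found in [1] by a constant factor.

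Here we prove converse theorems specific to separate decoding. The idea is to write the rate of a code as an integral over a family of noisy copies of the observation, using the area theorem of coding theory [7, 8]. The source itself is one member of this family, so convexity along the family relates the rate to the collective error.

Let $X$ be uniform on $\{\pm1\}^M$. Sensor $a=1,\dots,L$ sees $Y(a)$, in which each spin of $X$ is flipped independently with probability $p\in(0,1/2)$. Put $\theta=1-2p$. The sensor sends a function $Z(a)$ of $Y(a)$ with at most $2^{N_a}$ values, and the aggregator computes a function $\hat Y(a)\in\mathbb R^M$ of $Z(a)$ alone. These maps are arbitrary and may be designed jointly. We call them a *system* of capacity $\lambda$ and rate $R$ if

$$\sum_aN_a\le\lambda M,\qquad \lambda=LR .$$

Its signal-to-noise ratio $\nu^2$ is defined by

$$\min_{c\in\mathbb R}\frac1M\,\mathbb E\Big|X-c\sum_a\hat Y(a)\Big|^2=\frac1{1+\nu^2}.$$

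A system is *balanced* if every $\hat Y_\mu(a)$ takes the values $\pm1$ and has mean zero. For instance, any binary code that commutes with reversing all spins has this property. For a balanced system, $p_e$ is the error probability of $\mathrm{sgn}\sum_a\hat Y_\mu(a)$, averaged over $\mu$, with ties broken arbitrarily.

For $0<R\le1$, let $D(R)$ be the binary distortion-rate function, and put $r=1-2D(R)$, $q=r^2$ and $\alpha=\theta r$. Then

$$R\ln2=f(q),\qquad f(q)=\sum_{k\ge1}\frac{q^k}{2k(2k-1)} .$$

The decay rates obtained in [1] and [2] are, respectively,

$$I_p(R)=\frac{\alpha^2}{2R(1-\alpha^2)},\qquad J_p(R)=-\frac{\ln(1-\alpha^2)}{2R}. \tag{1}$$

Both extend continuously to $R=0$, with the value $\theta^2\ln2$. Let $R^*$ maximize $I_p$, and write

$$p_0=\tfrac12(1-1/\sqrt6)\approx0.2959,\qquad p_c=\tfrac12(1-1/\sqrt3)\approx0.2113 .$$

**Theorem 1.** *For every $p\in(0,1/2)$, every system with $0<R\le1$ satisfies*

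$$\nu^2\le2\lambda\,I_p(\max\{R,R^*\}). \tag{2}$$

*The bound is approached as $M\to\infty$ if $R\ge R^*$ or if $\lambda/R^*$ is an integer. The maximizer $R^*$ is unique, and it vanishes exactly when $p\ge p_0$.*

*The same holds, for all $R>0$, when $Y(a)=\theta X+\sqrt{1-\theta^2}\,G(a)$ with $X$ and the $G(a)$ independent standard Gaussian vectors. In that case $f(q)=-\frac12\ln(1-q)$, $\alpha=\theta\sqrt q$, and $R^*$ vanishes exactly when $\theta^2\le1/2$.*

Since silent sensors can always be added, the supremum of $\nu^2/2\lambda$ over all systems tends to $I_p(R^*)$ as $\lambda\to\infty$. When $R^*=0$, it equals $\theta^2\ln2$ at every capacity, and approaching it requires $L\to\infty$.

**Theorem 2.** *Assume either (a) $p\ge p_0$ and $0<R\le1$, or (b) $p>p_c$ and $0<R\le R_0$, where $R_0>0$ depends only on $p$. There is a constant $C$, depending only on $p$, such that every balanced system with $\lambda\ge C$ satisfies*

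$$p_e\ge\exp\big[-\lambda J_p(R)-C\sqrt\lambda\,\big]. \tag{3}$$

*For given $L$ and $R$, the infimum of $p_e$ over balanced systems is at most $\exp[-\lambda J_p(R)]$.*

The ratio $J_p(R)/\ln2$ is the mean of the numbers $(2k-1)\theta^{2k}$, weighted by the terms of $f(q)$. It is below $\theta^2$ at all positive rates if $p\ge p_c$, and above $\theta^2$ at small positive rates if $p<p_c$. Thus, among balanced systems, the limit $R\to0$ is globally optimal for $p\ge p_0$, and it loses local optimality exactly at $p_c$.

**Theorem 3.** *Let $p\in(0,1/2)$ and $0<E<\theta^2/(2\arccos\theta^2)$. For every sufficiently large odd $M$, and every multiple $L$ of $2^M$, there is a balanced system with one bit per sensor and $p_e\le e^{-E\lambda}$.*

We begin with achievability in Theorems 1 and 2, which is the scheme of [1]. Take binary codes of rate at most $R$ whose distortion tends to $D(R)$ [9]. At the cost of one bit they can be made to commute with spin reversal: send $Y_1$ and encode the products $Y_1Y_\mu$, $\mu\ge2$.

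For each sensor, conjugate the code by an independent uniform cyclic shift and sign mask. For fixed $\mu$, the variables $X_\mu\hat Y_\mu(a)$ are then independent, with mean tending to $\alpha$. In the limit this gives $\nu^2=L\alpha^2/(1-\alpha^2)$ and, by the Chernoff bound, $p_e\le(1-\alpha^2)^{L/2}$. For either criterion some fixed choice of shifts and masks does at least as well, and every choice is balanced. If $R<R^*$ in Theorem 1, use only $\lambda/R^*$ sensors.

In the Gaussian case, use independently rotated spherical codes of radius $\sqrt M$. Averaged over the rotation, $\mathbb E[\hat Y|Y]=(\sqrt q+o(1))\sqrt M\,Y/|Y|$, which gives the same value of $\nu^2$.

Next we prove the binary converse in Theorem 1. The bracket $\langle\cdot\rangle$ denotes expectation followed by the uniform average over $a$ and $\mu$, and we omit sensor labels. Set

$$m=\langle Y_\mu\hat Y_\mu\rangle,\qquad \Sigma=\langle\mathrm{Var}(\hat Y_\mu|X)\rangle .$$

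We may assume $m\neq0$, since otherwise $\nu=0$. The sum of the reproductions has component $L\theta mX$ along $X$, and the reproductions are independent given $X$. Therefore

$$\nu^2\le L\theta^2m^2/\Sigma. \tag{4}$$

For $0\le s\le1$, let $U$ be a copy of $Y$ with independent flips such that $\mathbb E\,U_\mu Y_\mu=\sqrt s$. Let $\mathcal U_s$ consist of all spins of $U$ except the $\mu$th, and put $h_s=\mathbb E[Y_\mu|Z,\mathcal U_s]$.

If the parameter $s_\mu$ of the $\mu$th spin is varied alone, the only changing part of $I(Z;U)$ is $I(Z;U_\mu|\mathcal U_s)=\mathbb Ef(s_\mu h_s^2)$, measured in nats. Summing the partial derivatives and integrating gives the area formula [7]. Since $I(Z(a);Y(a))\le N_a\ln2$, it implies

$$R\ln2\ge\int_0^1\langle F_s(h_s^2)\rangle\,ds,\qquad F_s(x)=\partial_sf(sx)=\sum_{k\ge1}\frac{s^{k-1}x^k}{2(2k-1)}. \tag{5}$$

Define

$$A_s=\mathbb E[Y_\mu\hat Y_\mu|\mathcal U_s],\qquad B_s=\mathbb E[\hat Y_\mu|\mathcal U_s],\qquad v_s=\mathrm{Var}(\hat Y_\mu|\mathcal U_s).$$

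Since $A_s=\mathbb E[h_s(\hat Y_\mu-B_s)|\mathcal U_s]$, Cauchy–Schwarz gives

$$\mathbb E[h_s^2|\mathcal U_s]\ge A_s^2/v_s, \tag{6}$$

with the convention $0/0=0$.

We have $\hat Y_\mu=B_1+Y_\mu A_1$, and conditioning on $\mathcal U_s$ multiplies a Fourier term of degree $k$ in $A_1$ or $B_1$ by $s^{k/2}$ [10]. So $\mathbb EA_s^2$ and $\mathbb EB_s^2$ are polynomials in $s$ with nonnegative coefficients. In particular, $\langle A_s^2\rangle$ is convex and nondecreasing, while $\langle v_s\rangle$ is concave and nonincreasing.

At $s=\theta^2$ we may take $U=X$, and there we write simply $A,B,v$. Then

$$\mathbb E[\hat Y_\mu|X]=B+\theta X_\mu A,\qquad \Sigma=\langle v\rangle-\theta^2\langle A^2\rangle. \tag{7}$$

For the moment, treat $q\in(0,1)$ as a free parameter, and put

$$w(s)=F_s'(q),\qquad b(s)=\frac{qw(s)-F_s(q)}{q^2},\qquad \gamma=\frac{qf'(q)-f(q)}{q^2f'(q)} .$$

Let $\pi_k\propto q^{k-1}/(2k-1)$ be probability weights on $k\ge1$, and let $\gamma_k=\frac{k(2k-1)}{(k+1)(2k+1)}$. Comparing power series gives

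$$w=f'(q)\sum_k\pi_kks^{k-1},\qquad b=f'(q)\sum_k\pi_k\gamma_k(k+1)s^k,\qquad\gamma=\sum_k\pi_k\gamma_k. \tag{8}$$

The $\gamma_k$ increase from $1/6$ to $1$. Hence $\gamma$ increases strictly from $1/6$ to $1$ as $q$ runs over $(0,1)$. The logarithmic derivative of $I_p$ with respect to $q$ is

$$\frac1{q(1-\theta^2q)}-\frac1{q(1-\gamma q)} .$$

So $R^*=0$ if $\theta^2\le1/6$, and otherwise $R^*$ is determined by $\gamma=\theta^2$.

Now take any $q$ with $\gamma\ge\theta^2$. By (8), the measures $w\,ds$ and $b\,ds$ have masses $f'(q)$ and $\gamma f'(q)$. Their centers of mass are

$$\sum_k\pi_k\frac k{k+1}\ge\gamma,\qquad \frac1\gamma\sum_k\pi_k\gamma_k\frac{k+1}{k+2}\ge\frac1\gamma\sum_k\pi_k\gamma_k^2\ge\gamma .$$

Both are at least $\theta^2$, the position of the source. Jensen's inequality, (7) and $\langle A^2\rangle\ge m^2$ therefore give

$$\int_0^1\langle wv_s-bA_s^2\rangle\,ds\le f'(q)\big[\langle v\rangle-\gamma\langle A^2\rangle\big]\le f'(q)\big[\Sigma-(\gamma-\theta^2)m^2\big]. \tag{9}$$

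The function $x/F_s(x)=2\big/\int_0^1(1-sxu^2)^{-1}du$ is concave on $[0,1]$, being a harmonic mean of positive affine functions. Its tangent at $q$ is $q^2(w-bx)/F_s(q)^2$. Taking $x=A_s^2/v_s$, and using (6) and the convexity of $F_s$, we obtain

$$\mathbb E[F_s(h_s^2)|\mathcal U_s]\ge\frac{F_s(q)^2A_s^2}{q^2(wv_s-bA_s^2)} .$$

Insert this in (5). Since $\langle A_s\rangle=m$ and $\int_0^1F_s(q)\,ds=f(q)$, Cauchy–Schwarz and (9) yield

$$m^2f(q)^2\le R\ln2\cdot q^2f'(q)\big[\Sigma-(\gamma-\theta^2)m^2\big].$$

Equivalently,

$$\frac\Sigma{m^2}\ge\gamma-\theta^2+\Big(\frac1q-\gamma\Big)\frac{f(q)}{R\ln2}. \tag{10}$$

If $R\ge R^*$, choose $f(q)=R\ln2$, letting $q\uparrow1$ when $R=1$. The right side becomes $1/q-\theta^2$. If $R<R^*$, choose $f(q)=R^*\ln2$, and it becomes $(1/q-\theta^2)R^*/R$. In both cases (4) gives (2).

For Gaussian observations, write $Y=W_1$ for a Brownian motion $W_s$ in $\mathbb R^M$. Let $P_s(z|W_s)$ be the conditional law of $Z$, and let $\xi_s=\nabla\ln P_s(Z|W_s)$, with the gradient taken in $W_s$. Itô's formula gives $\frac d{ds}I(Z;W_s)=\frac12\mathbb E|\xi_s|^2$, a form of the relation in [8].

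We have $\mathbb E[\xi_s|W_s]=0$. Gaussian integration by parts gives $\langle\xi_{s,\mu}\hat Y_\mu\rangle=\langle W_{s,\mu}\hat Y_\mu\rangle/s=m$. By Cauchy–Schwarz,

$$R\ln2\ge\int_0^1\frac{m^2\,ds}{2\Sigma(s)},\qquad \Sigma(s)=\langle\mathrm{Var}(\hat Y_\mu|W_s)\rangle .$$

The Hermite expansion shows that $\Sigma(s)$ is concave with slope at most $-m^2$. Also $\Sigma(\theta^2)=\Sigma$.

Here $f(q)=\int_0^1\frac{q\,ds}{2(1-sq)}$. The weight $w=1/[2(1-sq)^2]$ has mass $f'(q)$ and center of mass

$$\gamma=\frac{qf'(q)-f(q)}{q^2f'(q)}=\sum_{k\ge1}(1-q)q^{k-1}\frac k{k+1},$$

which increases from $1/2$ to $1$. Cauchy–Schwarz and Jensen give $m^2f(q)^2\le R\ln2\cdot q^2f'(q)\Sigma(\gamma)$. For $\gamma\ge\theta^2$ this implies (10), and the remaining steps are unchanged. Theorem 1 follows. ∎

We now turn to the converse in Theorem 2, and restore $f(q)=R\ln2$. Given $X=x$, the votes $x_\mu\hat Y_\mu(a)$ are independent, with means

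$$g=\theta A+x_\mu B,\qquad |A|+|B|\le1 .$$

The coefficients $A,B$ depend on the sensor and on the source spins other than $x_\mu$. We will tilt the votes until the majority is wrong, at a cost in relative entropy of about $\delta=-\frac12\ln(1-\alpha^2)$ per sensor.

First we bound the fluctuations of $A$ and $B$. For $q<1$, (5) and convexity give $\int_0^1w(s)(\langle h_s^2\rangle-q)\,ds\le0$. The weight $w$ is nondecreasing. So is $\langle h_s^2\rangle$, because lowering $s$ degrades $\mathcal U_s$. Chebyshev's integral inequality gives $\int_0^1\langle h_s^2\rangle ds\le q$, which is trivially true for $q=1$ as well.

For each pair $(a,\mu)$, set

$$m_0=\mathbb EA,\qquad d=m_0-r,\qquad z=\int_0^1\mathbb Eh_s^2\,ds-m_0^2,\qquad\beta=\mathbb EB^2/\theta^2 .$$

With $\epsilon=1-m/r$, the preceding bound becomes

$$\langle m_0^2+z\rangle\le q,\qquad \langle d^2+z\rangle\le2q\epsilon. \tag{11}$$

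Now $v_s=1-B_s^2$, so (6) gives $z\ge\int_0^1\mathrm{Var}A_s\,ds\ge0$. In particular $\epsilon\ge0$. For $k\ge1$ we have $\frac1{k+1}\ge\frac12(2/3)^{k-1}\ge\frac12\theta^{2k-2}$. Comparing Fourier terms,

$$\mathrm{Var}A\le2\theta^2z,\qquad \mathbb E(A-r)^2\le d^2+2\theta^2z. \tag{12}$$

To bound $\beta$, let $V(s)=\mathbb EB_s^2$. Balance gives $V(0)=0$, and hence $\beta\le V(1)\le1$. The convex function $V(s)-\beta s$ vanishes at $0$ and $\theta^2$, so it lies above a nonnegative multiple of $s-\theta^2$. As $\theta^2\le1/2$, its integral against the nondecreasing weight $(1-\beta s)^{-2}$ is nonnegative. The tangent inequality for $1/(1-x)$ then gives

$$\int_0^1\frac{ds}{1-V(s)}\ge\int_0^1\frac{ds}{1-\beta s}=\sum_{k\ge0}\frac{\beta^k}{k+1}\ge1+\frac{3\beta}{6-4\beta}.$$

By (6) and Cauchy–Schwarz, $\mathbb Eh_s^2\ge m_0^2/(1-V(s))$. Thus $z\ge3\beta m_0^2/(6-4\beta)$. Applying Cauchy–Schwarz to $q=(m_0-d)^2$, we get, for any $c_1,c_2>0$,

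$$q\beta\le(c_1z+c_2d^2)\Big(\frac{6-4\beta}{3c_1}+\frac\beta{c_2}\Big). \tag{13}$$

Next we construct the tilt. Reweighting a vote $\sigma=\pm1$ of mean $g$ by $e^{-T\sigma}$, with $T\ge0$, changes its mean to

$$g^T=\frac{g-\tanh T}{1-g\tanh T}.$$

The relative entropy of the new law with respect to the old one is

$$\mathcal D(g,T)=\int_0^Tu\,[1-(g^u)^2]\,du=\ln(\cosh T+g^T\sinh T)-Tg^T. \tag{14}$$

We will choose $T(g)\in[0,K\alpha]$, with $K$ depending only on $p$, so that

$$\langle g^{T(g)}\rangle\le0. \tag{15}$$

In case (a), take the constant $T=\operatorname{artanh}\alpha$, for which $1+\alpha g^T=(1-\alpha^2)/(1-\alpha g)$. Put $\chi=\theta\alpha\le1/6$. The average of $1/(1-\alpha g)$ over $x_\mu$ is

$$\frac1{1-\chi A}+\frac{\alpha^2B^2}{(1-\chi A)\,[(1-\chi A)^2-\alpha^2B^2]} .$$

The square bracket is at least $(1-\chi|A|)^2-\alpha^2(1-|A|)^2$. This is concave in $|A|$ and at least $(1-\chi)^2$ at $|A|=0,1$. So the second term is at most $\alpha^2B^2/(1-\chi)^3$. Since $\chi r=\alpha^2$, the first term equals

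$$\frac1{1-\alpha^2}+\frac{\chi(A-r)}{(1-\alpha^2)^2}+\frac{\chi^2(A-r)^2}{(1-\alpha^2)^2(1-\chi A)} .$$

Consequently,

$$\frac{1-\alpha^2}\alpha\langle g^T\rangle\le-\epsilon+\langle\mathcal L\rangle,\qquad \mathcal L=\frac{\theta^2(A-r)^2}{1-\chi}+\Lambda B^2,\qquad\Lambda=\frac{(1-\theta^2r^2)^2}{(1-\theta^2r)^3}.$$

The factor $\Lambda$ increases with $\theta^2$. At $\theta^2=1/6$ it is largest at $r=12-\sqrt{126}$, where it equals $1.226\ldots<1.23$. By (12),

$$2q\,\mathbb E\mathcal L\le\tfrac25\big(d^2+\tfrac13z\big)+0.41\,q\beta .$$

With $c_1=13/15$ and $c_2=3/5$, the last factor in (13) is $(90+5\beta)/39\le95/39<1/0.41$. Hence $2q\,\mathbb E\mathcal L\le d^2+z$. By (11), $\langle\mathcal L\rangle\le\epsilon$, which proves (15) in case (a).

Case (b) needs one more estimate. Put $\kappa=2\theta^2/(1-\theta^2)$, so that $p>p_c$ means exactly $\kappa<1$. Let $\partial_i$ denote half the difference between the values at $x_i=1$ and $x_i=-1$.

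Given $X=x$, the variables $(Y_i-\theta x_i)/\sqrt{1-\theta^2}$ are centered and orthonormal, and their inner products with $B_1$ are $\sqrt{1-\theta^2}\,\partial_iB/\theta$. Bessel's inequality gives the standard gradient bound

$$\sum_i(\partial_iB)^2\le\tfrac\kappa2(1-B^2).$$

Balance implies $|B|<1$, so we can write $B=\sin\varphi$ with $|\varphi|<\pi/2$. Then $\partial_i\cos\varphi=-(\tan\bar\varphi)\,\partial_iB$, where $\bar\varphi$ is the average of $\varphi$ over $x_i$. The Poincaré inequality on the cube, $\mathrm{Var}\,H\le\sum_i\mathbb E(\partial_iH)^2$ [10], and the convexity of $\tan^2$ give

$$\mathrm{Var}\cos\varphi\le\mathbb E\Big[\tan^2\varphi\sum_i(\partial_iB)^2\Big]\le\tfrac\kappa2\,\mathbb EB^2 .$$

Thus $(\mathbb E\cos\varphi)^2\ge1-(1+\kappa/2)\theta^2\beta=1-\kappa\beta/2$.

Let $\omega(y)=1-\sqrt{1-y^2}$ for $|y|\le1$, and $\omega(y)=1$ otherwise. Using $\sqrt{1-\beta/2}\ge1-\beta/3$, and (13) with $c_1=c_2=1$,

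$$\mathbb E\,\omega(B)\le1-\sqrt{1-\kappa\beta/2}\le\frac{\kappa\beta/2}{2-\beta/3}\le\frac{\kappa(d^2+z)}{2q}.$$

Together with (11) and (12), this gives

$$\langle\omega(B)\rangle\le\kappa\epsilon,\qquad\langle(A-r)^2\rangle\le2q\epsilon. \tag{16}$$

Choose $\eta>0$ with $(1+\eta)^2\kappa<1$, and $g_0\in(0,1)$ with $(1+\eta)\omega(g_0)>1$. Set $T(g)=0$ for $|g|>g_0$. For $|g|\le g_0$, define $T(g)$ by $\mathcal D(g,T)=\delta$. With $T=\alpha t$, this equation reads

$$t^2\int_0^1u\,[1-(g^{\alpha tu})^2]\,du=\delta/\alpha^2 .$$

Both sides are smooth through $\alpha=0$, where $t=(1-g^2)^{-1/2}$ is a nondegenerate solution. By the implicit function theorem, $T(g)$ exists for small $\alpha$ and is at most $K\alpha$. Moreover, $\psi(g)=(g-g^{T(g)})/\alpha$ tends to $\sqrt{1-g^2}$ in $C^2[-g_0,g_0]$. By (14), $T(\alpha)=\operatorname{artanh}\alpha$, so $\psi(\alpha)=1$.

For small $\alpha$ it follows that

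$$1+\psi'(\alpha)(g-\alpha)-\psi(g)\le(1+\eta)\,\omega(g-\alpha)\qquad(|g|\le1). \tag{17}$$

Indeed, on $[-g_0,g_0]$ both sides have a double zero at $\alpha$ and their second derivatives are ordered. Outside this interval the left side is $1+o(1)$, and the choice of $g_0$ applies.

We also have $\omega(y+u)\le(1+\eta)\omega(y)+C_\eta u^2$ for all real $y,u$. For small $y$ and $u$ this holds because $\sqrt\omega$ is Lipschitz near zero. For small $u$ and the remaining $y$ it follows from uniform continuity, and for the remaining $u$ from $\omega\le1$.

Apply this to $g-\alpha=x_\mu B+\theta(A-r)$, whose average is $-\alpha\epsilon$. From (16) and (17),

$$\langle g^{T(g)}\rangle\le\alpha\epsilon\,\big[-1+(1+\eta)^2\kappa+O(\alpha)\big].$$

This proves (15) in case (b), once $R_0$ is small enough.

It remains to turn (15) into an error bound, by the usual change of measure [11]. From here on, constants depend only on $p$. Increase every tilt by $\zeta\alpha$, where $0<\zeta\le1$, and call the resulting means $\tilde g$. We have

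$$-\partial_Tg^T=1-(g^T)^2\ge e^{-2T}(1-g^2),$$

and balance gives $\langle g^2\rangle\le\theta^2$. Hence $\langle\tilde g\rangle\le-2c\zeta\alpha$ for a constant $c>0$.

Let $\Xi$ be the average of $\tilde g$ over the sensors and the two values of $x_\mu$. The terms $x_\mu B$ cancel in this average, and $|\tilde g-g|\le(K+1)\alpha$. Since $\langle A^2\rangle\le q$ by (11) and (12), we obtain $\langle\Xi^2\rangle\le(K+2)^2\alpha^2$. By Cauchy–Schwarz, $\Xi\le-c\zeta\alpha$ with probability at least $c^2\zeta^2/(K+2)^2$. So at least half this fraction of the pairs $(\mu,x)$ have an average tilted vote of at most $-c\zeta\alpha$.

Fix such a pair. Multiply all tilts by the smallest factor in $[0,1]$ for which this inequality still holds. Either the factor is zero and there is no cost, or the average tilted vote equals $-c\zeta\alpha$.

The total relative entropy is then at most $L[\delta+O(\zeta\alpha^2)]$. In case (b) this follows from the integral in (14). In case (a) all sensors share a tilt $T\le\operatorname{artanh}\alpha+\zeta\alpha$, and we sum the bound $\mathcal D\le\ln\cosh T+(\tanh T-T)g^T$, which also follows from (14).

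Take $\zeta=2/(c\alpha\sqrt L)$. Since $q/2\le f(q)\le q\ln2$, we have $\theta^2\lambda\le L\alpha^2\le2\theta^2\lambda\ln2$. So $\zeta$ is of order $\lambda^{-1/2}$, and it is at most one for large $\lambda$.

Under the tilted law, the vote sum has mean at most $-2\sqrt L$ and variance at most $L$. The log-likelihood ratio has variance at most $(K+1)^2L\alpha^2$. By Chebyshev's inequality, with tilted probability at least $1/2$ the sum is negative and the log-likelihood ratio is at most $L\delta+O(\sqrt\lambda)$.

The error probability at $(\mu,x)$ is therefore at least $\frac12e^{-L\delta-O(\sqrt\lambda)}$. Such pairs form a fraction at least of order $1/\lambda$, and $L\delta=\lambda J_p(R)$. This proves Theorem 2. ∎

Finally we prove Theorem 3. The construction resembles the linear estimator of one-bit compressed sensing [12]. Give each label $\ell\in\{\pm1\}^M$ to the same number of sensors. A sensor with label $\ell$ sends $\mathrm{sgn}(\ell\cdot Y)$, which is decoded as $\hat Y=\ell\,\mathrm{sgn}(\ell\cdot Y)$. This system is balanced, with $L=M\lambda$.

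The mean $g$ of a vote depends on $\ell$ and $x$ only through the vector $(\ell_ix_i)_i$, which is uniformly distributed over the sensors for every $x$. So the empirical distribution of $g$ is the same for all $(\mu,x)$. The classical formulas for the influence and noise stability of majority [10] give, as $M\to\infty$,

$$\langle g\rangle\sim\theta\sqrt{2/(\pi M)},\qquad\langle g^2\rangle\to\tfrac2\pi\arcsin\theta^2 .$$

The Chernoff bound, with ties counted as errors, gives

$$\frac{\ln p_e}L\le\langle\ln(\cosh T-g\sinh T)\rangle=-T\langle g\rangle+\frac{T^2}2(1-\langle g^2\rangle)+O(T^3).$$

At $T=\langle g\rangle/(1-\langle g^2\rangle)$, the right side multiplied by $M$ tends to $-\theta^2/(2\arccos\theta^2)$. ∎

As $p\to0$, this exponent behaves as $(32p)^{-1/2}$. Independent errors give only $J_p(R)\le\ln2\cdot\ln\frac1{1-\theta^2}$ at every rate, by convexity in $q$ and $q\le2R\ln2$. Furthermore, no system of fixed rate $R$ has an exponent above $\frac1{2R}\ln\frac1{1-\theta^2}$, which is the exponent of its $L$ uncompressed observations. Matching Theorem 3 thus requires $R=O(\sqrt p\,\ln(1/p))$. For the bit error, low rates are favored again at very low noise, where [1, 2] select lossless aggregation.

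In summary, the curve $I_p(R^*)$, introduced in [1] as an approximate decay rate, is the exact signal-to-noise limit of decoding separately and adding, at all noise levels. The Gaussian solution also gives the cost of this architecture. For $\theta^2\le1/2$ the limit of $\nu^2/2\lambda$ is $\theta^2\ln2$, against $\theta^2\ln2/(1-\theta^2)$ with joint decoding [6].

The result for the bit error is less complete. We have not determined the optimal exponent for unbalanced votes, for $p\le p_c$, or for rates above $R_0$ when $p_c<p<p_0$. In particular, we have not excluded that a jointly designed system of moderate rate beats the limit $R\to0$ somewhere in that last interval.

---

[1] T. Murayama and P. Davis, "Universal behavior in large-scale aggregation of independent noisy observations," EPL **87**, 48003 (2009).

[2] T. Murayama and P. Davis, "A large deviations result for aggregation of independent noisy observations," arXiv:1102.2946.

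[3] A. T. Suresh, Z. Sun, J. H. Ro, and F. Yu, "Correlated quantization for distributed mean estimation and optimization," arXiv:2203.04925.

[4] H. Vardhan and A. Mazumdar, "Collaborative compressors in distributed mean estimation with limited communication budget," arXiv:2601.18950.

[5] T. Berger, Z. Zhang, and H. Viswanathan, "The CEO problem," IEEE Trans. Inf. Theory **42**, 887 (1996).

[6] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," IEEE Trans. Inf. Theory **44**, 1057 (1998).

[7] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," arXiv:cs/0511039.

[8] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," arXiv:cs/0412108.

[9] T. M. Cover and J. A. Thomas, *Elements of Information Theory* (Wiley, 1991).

[10] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chap. 2.

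[11] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).

[12] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach," IEEE Trans. Inf. Theory **59**, 482 (2013).
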